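# THE LIKELIHOOD RATIO TEST AGAINST ANY GAUSSIAN MIXTURE WITH UNKNOWN STRUCTURAL PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the likelihood ratio test (LRT) of $q$ populations against an arbitrary Gaussian location mixture in $\mathbb R^d$, when the means lie in a compact set and the common covariance matrix is unknown. With a known covariance the statistic is tight. We prove that with an unknown covariance it is asymptotically chi-square with $\nu_n\sim(\log n/\log\log n)^d/d!$ degrees of freedom. We show that the parametric bootstrap has the right level, and we compute the local power. The maximum likelihood estimator of the covariance has a downward bias of exact order $\log\log n/\log n$. For one population, the rescaled bias is given by the largest ellipsoid centered at the true mean and contained in the parameter set. For one population on the line, $\nu_n$ is explicit and the LRT is asymptotically a smooth test of Neyman.

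**Résumé.** Pour tester $q$ populations gaussiennes contre un mélange quelconque, à moyennes bornées et de covariance commune inconnue, nous montrons que la statistique du rapport de vraisemblance suit asymptotiquement une loi du khi-deux dont le nombre de degrés de liberté tend vers l'infini. Nous déterminons aussi la puissance locale du test et le biais de l'estimateur de la covariance.

**Mathematics Subject Classification.** 62F05, 62G10, 62G20, 62H30.

*Keywords and phrases.* Likelihood ratio test, mixture models, structural parameter, Wilks phenomenon, John ellipsoid.

## 1. INTRODUCTION

### 1.1. Motivations and aims

Let $X_1,\dots,X_n$ be independent observations in $\mathbb R^d$ with density

$$p_{\gamma,\eta}(x)=\int\varphi_\gamma(x-z)\,d\eta(z).\tag{1.1}$$

Here $\varphi_\gamma$ is the density of $\mathcal N(0,\gamma)$. The *structural parameter* $\gamma$ is any positive definite matrix. The *mixing distribution* $\eta$ belongs to the set $\mathcal G$ of all probability measures on a compact set $\mathcal Z$. Let $\mathcal G_q\subset\mathcal G$ consist of the measures with at most $q$ atoms, and let $\ell_n(p)=\sum_i\log p(X_i)$. The LRT of "$\eta\in\mathcal G_q$" against any mixture is based on

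$$\Lambda_n=2\Big(\sup_{\gamma,\ \eta\in\mathcal G}\ell_n(p_{\gamma,\eta})-\sup_{\gamma,\ \eta\in\mathcal G_q}\ell_n(p_{\gamma,\eta})\Big).\tag{1.2}$$

Azaïs, Gassiat and Mercadier [2] sought the null distribution of such statistics, with or without structural parameter. Their general theorem, like those of [6,16], requires the normalized scores to form a Donsker class. They treated one population against any mixture when $\gamma$ is known, and allowed an unknown $\gamma$ when the alternative has a bounded number of components.

Later work keeps one of these two restrictions. For known $\gamma$, Gu, Koenker and Volgushev [7] justified the bootstrap test of homogeneity, and Zhang and Volgushev [26,27] proved that the likelihood ratio is tight exactly when the true mixing distribution is finitely supported. For unknown $\gamma$, the limit laws in [3,12] concern alternatives with a fixed number of components. Remark 2.6 of [7] notes that a common variance is identifiable when $\mathcal Z$ is compact. To our knowledge, neither the order of magnitude nor the limit law of (1.2) was known, even for $d=q=1$.

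This paper removes both restrictions. Set

$$b=b_n=\frac{\log n}{\log\log n}.$$

Suppose that the true mixing distribution has $q$ atoms, all interior to $\mathcal Z$. We prove the following.

- For all $d$ and $q$, the law of $\Lambda_n$ approaches $\chi^2_{\nu_n}$, with $\nu_n\sim b^d/d!$, and the parametric bootstrap is valid (Th. 2 and Cor. 1).
- The maximum likelihood estimator (m.l.e.) $\hat\gamma$ underestimates $\gamma_0$ in every direction, by an amount of exact order $1/b$ (Th. 3).
- The detection boundary for the weight of additional populations is $n^{-1/2}b^{d/4}$, and the power on this boundary is explicit (Th. 4).
- For $q=1$ and convex $\mathcal Z$, $2b(\gamma_0-\hat\gamma)$ converges to the matrix of the ellipsoid of maximal volume in $\mathcal Z$ centered at the true mean (Th. 5).
- For $d=q=1$, one may take $\nu_n=\lfloor\kappa\rfloor-2$, where $(4\kappa/r^2)^\kappa=n$ and $r$ is the distance, in standard deviations, from the true mean to the boundary of $\mathcal Z$ (Th. 6).

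### 1.2. Intuition

For a small matrix $S\ge0$, the parameters $(\gamma_0,\eta_0)$ and $(\gamma_0-S,\eta_0*\mathcal N(0,S))$ give the same density. Compactness of $\mathcal Z$ excludes the second one. However, $\mathcal N(0,S)$ shares its moments up to order $k$ with a quadrature rule of radius $O(\sqrt{k\|S\|})$. For $S$ of order $1/k$, the true density is therefore extremely close to a member of the model whose mixing distribution has many atoms.

The moments of that distribution can be moved in both directions, by amounts $e^{O(k)}$. Such a change in a moment of order $j$ changes the density by $e^{O(k)}/\sqrt{j!}$. This suffices to fit the sampling noise roughly as long as $j!\le n$, that is, up to $j\sim b$. There are about $b^d/d!$ such moments.

This count is not precise enough for a limit law. About $b^d/\log b$ moments are neither clearly free nor clearly negligible, far more than the standard deviation $b^{d/2}$. Moreover the model is not convex. We show that these moments act only through the distance from a Gaussian vector to a deterministic set, and such a distance has variance at most one.

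When $q=1$, a finer analysis shows that $S$ is available essentially when the ellipsoid with matrix $2bS$ fits in $\mathcal Z$. The number of free moments increases with $\det S$, so the likelihood selects the ellipsoid of maximal volume.

### 1.3. Related questions

Two other causes of divergence are known: an unbounded set of means [8,11], and a true mixing distribution with infinite support [26,27]. Neither is present here. Chi-square approximations with growing degrees of freedom are classical when the statistician chooses a dimension or a bandwidth [4,22]. In (1.2) the model does not depend on $n$.

Consistency of the m.l.e. of a structural parameter goes back to Kiefer and Wolfowitz [13], and likelihood ratio confidence sets in regular semiparametric models are studied in [19]. Matias [17] estimated the noise variance in deconvolution through the Laplace transform. Kotekal [14] proved that $1/b$ is the minimax rate for a scalar variance with bounded means, using an estimator based on cumulants.

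Several of our tools come from earlier work. The Hermite expansion is that of [2], in the form given for finite mixtures in [26,27]. Those two papers also reweight a mixing distribution by polynomials, and use polynomials vanishing at its atoms. Moment matching with an unknown variance appears in [14,15,25].

### 1.4. Roadmap

Section 2 gives a general limit theorem that needs neither convexity nor a Donsker condition. Section 3 applies it to (1.2). Section 4 contains the sharper results for one population. Section 5 proves the propositions of Sections 3 and 4.

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$ and may change from line to line. "W.h.p." means with probability tending to one. Matrices carry the operator norm and the usual order on symmetric matrices.

## 2. ASYMPTOTICS FOR THE LRT STATISTIC IN GROWING DIMENSION

Let $p_0$ be a positive density. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2(p_0)$, $L^2_0$ for the subspace of centered functions, and $\Pi_E$ for the orthogonal projection on $E$. Let $\mathcal F_n$ be a set of densities containing $p_0$. For $p_0\in\mathcal F\subset\mathcal F_n$, put

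$$L_n(\mathcal F)=2\sup_{p\in\mathcal F}\big(\ell_n(p)-\ell_n(p_0)\big).$$

The observations have a density $p_n$ with $\|p_n/p_0-1\|\le n^{-1/2+o(1)}$. Let $V\subset L_0^2$ be a linear space, depending on $n$, whose dimension $N$ satisfies $N\to\infty$ and $N=n^{o(1)}$.

**Assumption 1.** *There are sets $\mathcal X_n$ with $\mathbb P(X_1\notin\mathcal X_n)=o(1/n)$ such that, uniformly in $g\in V$,*
$$\|g\|_{L^8(p_0)}+\sup_{\mathcal X_n}|g|\le n^{o(1)}\|g\|.$$

**Assumption 2.** *There is a map $v:\mathcal F_n\to V$ with $v(p_0)=0$ such that, for all $p\in\mathcal F_n$,*
$$\sup_{\mathcal X_n}\big|p/p_0-1-v(p)/\sqrt n\big|\le n^{-5/4}.$$

For a set $M\subset L^2_0$, define
$$Q(y,M)=\sup_{v\in M}\big(2\langle y,v\rangle-\|v\|^2\big)=\|y\|^2-\operatorname{dist}(y,M)^2 .$$
Define $\xi\in V$ by $\langle\xi,g\rangle=n^{-1/2}\sum_ig(X_i)$ for $g\in V$. Its mean is $\mu=\sqrt n\,\Pi_V(p_n/p_0-1)$.

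**Proposition 1.** *Under Assumptions 1 and 2 there is, on an enlarged probability space, a standard Gaussian vector $W$ of $V$ such that $Y=\mu+W$ satisfies $\|\xi-Y\|=O_{\mathbb P}(n^{-1/7})$ and*
$$L_n(\mathcal F)=Q(Y,v(\mathcal F))+o_{\mathbb P}(1),$$
*uniformly over all $\mathcal F$ with $p_0\in\mathcal F\subset\mathcal F_n$.*

*Proof.* **Step 1.** Let $(e_j)$ be an orthonormal basis of $V$. By Assumption 1 and the Cauchy–Schwarz inequality, $|\mathbb Ee_j(X_1)|$ and $|\mathbb E(e_je_k)(X_1)-1_{j=k}|$ are at most $n^{-1/2+o(1)}$, and $\mathbb Ee_j^4(X_1)\le n^{o(1)}$. Hence, using Chebyshev's inequality, w.h.p. all observations lie in $\mathcal X_n$, $\|\xi\|\le n^{1/20}$, and
$$\Big|\frac1n\sum_ig^2(X_i)-\|g\|^2\Big|\le n^{-1/4}\|g\|^2\qquad(g\in V).$$

**Step 2.** We work on this event. Let $u=p/p_0-1$, $v=v(p)$, and let $t\in(0,1]$ satisfy $\|tv\|\le n^{1/10}$. Then $\max_i|tu(X_i)|\le n^{-2/5+o(1)}$, and Taylor's formula gives
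$$2\sum_i\log(1+tu(X_i))=2\langle\xi,tv\rangle-\|tv\|^2+O(n^{-1/20}).\tag{2.1}$$
If $\|v\|>n^{1/10}$, the right side is negative at $t=n^{1/10}/\|v\|$. The left side is concave in $t$ and vanishes at $0$, so $\ell_n(p)<\ell_n(p_0)$. Thus only the points with $\|v\|\le n^{1/10}$ matter, and for them (2.1) holds with $t=1$.

**Step 3.** We use Yurinskii's coupling ([21], Chap. 10, Th. 10). Consider a sum of independent centered vectors of $\mathbb R^N$ whose third absolute moments add up to $\beta$. It can be placed within $3\delta$ of a centered Gaussian vector with the same covariance, outside an event of probability at most $Cx(1+|\log x|)$, where $x=\beta N\delta^{-3}$.

For $\xi-\mu$ we have $\beta\le n^{-1/2+o(1)}$, and the covariance is within $n^{-1/2+o(1)}$ of the identity. Taking $\delta=n^{-1/7}$ gives $W$. Replacing $\xi$ by $Y$ in (2.1) costs $O_{\mathbb P}(n^{1/10-1/7})$, and w.h.p. the points with $\|v\|>n^{1/10}$ do not contribute to $Q(Y,\cdot)$. $\square$

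Let $E$ be a finite-dimensional subspace of $L_0^2$, and let $M$ be a set containing $0$.

- We say that $E$ *covers* $M$ if each $v\in M$ with $\|v\|\le N$ is within $N^{-2}$ of $E$.
- We say that $M$ *fills* $E$ if each $v\in E$ with $\|v\|\le N$ is within $N^{-2}$ of $M$.

For $\|y\|\le N/2$, the function $v\mapsto2\langle y,v\rangle-\|v\|^2$ is negative when $\|v\|>N$, and is $5N$-Lipschitz on the ball of radius $N+1$. For such $y$,

$$\begin{aligned}Q(y,M)&\le\|\Pi_Ey\|^2+5/N&&\text{if $E$ covers $M$},\\ Q(y,M)&\ge\|\Pi_Ey\|^2-5/N&&\text{if $M$ fills $E$}.\end{aligned}\tag{2.2}$$

**Assumption 3.** *There are subspaces $E^-\subset E^+\subset V$, of dimensions $D^-\sim D^+\to\infty$, such that $M=v(\mathcal F_n)$ fills $E^-$ and is covered by $E^+$.*

We call a sequence of densities $(\tilde p_n)$ *local* if $\sqrt n(\sqrt{\tilde p_n}-\sqrt{p_0})\to g\sqrt{p_0}/2$ in $L^2$ for some $g\in L^2_0$.

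**Theorem 1.** *Let $p_n=p_0$ and let Assumptions 1, 2 and 3 hold. There are integers $\nu_n\sim D^+$ such that*
$$\frac{L_n(\mathcal F_n)-\nu_n}{\sqrt{2\nu_n}}\quad\text{and}\quad\frac{Q(W,M)-\nu_n}{\sqrt{2\nu_n}}$$
*converge in distribution to $\mathcal N(0,1)$. If $\Pi_Vg\to g$ for all $g\in L^2_0$, the first convergence also holds under every local sequence.*

*Proof.* Put $W^\pm=\Pi_{E^\pm}W$. Let $\Delta$ be the distance from $W^+$ to the projection on $E^+$ of $\{v\in M:\|v\|\le N\}$. Since $E^+$ covers $M$,
$$Q(W,M)=\|W^+\|^2-\Delta^2+o_{\mathbb P}(1).$$
By (2.2), $\Delta^2\le\|W^+\|^2-\|W^-\|^2+o_{\mathbb P}(1)=o_{\mathbb P}(D^+)$.

Now $\Delta$ is a 1-Lipschitz function of $W$, so the Gaussian Poincaré inequality gives $\operatorname{Var}\Delta\le1$. It follows that $\mathbb E\Delta=o(\sqrt{D^+})$, and that
$$\Delta^2-(\mathbb E\Delta)^2=(\Delta-\mathbb E\Delta)(\Delta+\mathbb E\Delta)=o_{\mathbb P}(\sqrt{D^+}).$$
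With $\nu_n=D^+-\lfloor(\mathbb E\Delta)^2\rfloor$ we obtain
$$Q(W,M)-\nu_n=\|W^+\|^2-D^++o_{\mathbb P}(\sqrt{D^+}).$$
The central limit theorem and Proposition 1 give the first claim.

Under $p_0$, the log-likelihood ratio of a local sequence is
$$n^{-1/2}\sum_ig(X_i)-\|g\|^2/2+o_{\mathbb P}(1)=\langle W,\Pi_Vg\rangle-\|g\|^2/2+o_{\mathbb P}(1).$$
Up to $O_{\mathbb P}(1)$, $\|W^+\|^2$ is the squared norm of the projection of $W$ on $E^+\cap(\Pi_Vg)^\perp$. This projection is independent of $\langle W,\Pi_Vg\rangle$. Le Cam's third lemma [24] gives the second claim. $\square$

## 3. A FINITE MIXTURE AGAINST ANY MIXTURE

We return to (1.1), with $p_0=p_{\gamma_0,\eta_0}$. The following assumption holds in the rest of the paper.

**Assumption 4.** *The measure $\eta_0$ has exactly $q$ atoms, and they are interior to $\mathcal Z$.*

To treat level and power together, we allow the sampling density
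$$p_n=(1-a_n)p_0+a_np_{\gamma_0,\eta_1},\qquad a_n\ge0,\quad na_n^2=O(b^{d/2}),\tag{3.1}$$
where $\eta_1\in\mathcal G$ is fixed.

The problem is affinely equivariant. Except in the statements of the theorems, we therefore assume that $\gamma_0=I$ and that $0$ is an atom of $\eta_0$. Writing $\varphi=\varphi_I$, we then have $\varphi\le Cp_0$. Fix $R\ge1$ such that $|z|\le R$ on $\mathcal Z$.

### 3.1. The local model

**Proposition 2.** *There is a constant $A\ge R^2$ such that, w.h.p. under (3.1), every $(\gamma,\eta)$ with $\ell_n(p_{\gamma,\eta})\ge\ell_n(p_0)$ satisfies $\|\gamma-I\|\le A/b$.*

Accordingly we take $\mathcal F_n=\{p_{I-S,\eta}:\|S\|\le A/b,\ \eta\in\mathcal G\}$.

For $\alpha\in\mathbb N^d$ and symmetric $S$, define the polynomials $H^S_\alpha$ by
$$e^{t\cdot z-t^TSt/2}=\sum_\alpha H^S_\alpha(z)\,t^\alpha/\alpha!.$$
The Hermite polynomials $h_\alpha=H^I_\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $L^2(\varphi)$. For compactly supported $\eta$, the coefficients $\theta_\alpha=\int h_\alpha\,(p_{I-S,\eta}-p_0)$ satisfy

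$$\sum_\alpha\frac{\theta_\alpha t^\alpha}{\sqrt{\alpha!}}=e^{-t^TSt/2}\int e^{t\cdot z}d\eta(z)-\int e^{t\cdot z}d\eta_0(z).\tag{3.2}$$

Let $V_k$ be the span of the functions $h_\alpha\varphi/p_0$ with $1\le|\alpha|\le k$. We set
$$K=\lfloor3b\rfloor,\qquad V=V_K,\qquad v(S,\eta)=v(p_{I-S,\eta})=\sqrt n\,\frac\varphi{p_0}\sum_{|\alpha|\le K}\theta_\alpha h_\alpha,\qquad M=v(\mathcal F_n).$$
Thus $N$ is of order $b^d$.

For $S\ge0$, let $\zeta_S$ be the product of the $(K+1)$-point Gauss–Hermite rules along the principal axes of $\mathcal N(0,S)$. This probability measure has the same moments as $\mathcal N(0,S)$ up to order $2K$. The zeros of the univariate polynomial $h_j$ lie in $[-2\sqrt j,2\sqrt j]$ (see [23]), so $\zeta_S$ is carried by the ball of radius $4\sqrt{db\|S\|}$.

Call $S$ *admissible* if $0\le S\le(A+1)I/b$. For such $S$, let $M(S)$ be the set of all $v(S,\eta)$ with $\eta$ a probability measure on the ball of radius $R'=R+4\sqrt{d(2A+1)}$. By (3.2), if $p_{I-S,\eta}\in\mathcal F_n$ and $S'\ge S$ is admissible, then

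$$v(S,\eta)=v(S',\eta*\zeta_{S'-S})\in M(S').\tag{3.3}$$

This monotonicity will reduce suprema over $S$ to finitely many matrices.

Finally, put $k_0=\log n/\log b$, so that $b^{k_0}=n$ and $k_0\sim b$.

**Proposition 3.** *Assumptions 1 and 2 hold, $\Pi_Vg\to g$ for all $g\in L^2_0$, and*
$$\sup_{p\in\mathcal F_n}\|\sqrt n(p/p_0-1)-v(p)\|\le n^{-1+o(1)}.\tag{3.4}$$
*There is a constant $B$ such that, with $k^\pm=k_0\pm Bb/\log b$, the space $V_{k^+}$ covers $M$ and all the sets $M(S)$, and $M$ fills $V_{k^-}$.*

**Proposition 4.** *There is $\varepsilon\in(0,1)$ with the following property. If $S$ is admissible and has an eigenvalue at most $2\varepsilon/b$, then $M(S)$ is covered by a subspace of $V$ of dimension at most $\dim V_{k^-}-b^d/\log b$.*

**Proposition 5.** *Fix $\varepsilon>0$. Let $p_{I-S,\eta}\in\mathcal F_n$ satisfy $S\ge\varepsilon I/b$ and $\|v(S,\eta)\|\le N$. Let $m\in V_{b/8}$ satisfy $\|m\|\le N$. Then, uniformly,*
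$$\operatorname{dist}(v(S,\eta)+m,M)\le n^{-1/16+o(1)}.$$

### 3.2. Asymptotic distribution of the LRT statistic

**Theorem 2.** *There are integers $\nu_n\sim b^d/d!$, depending on $(\gamma_0,\eta_0,\mathcal Z)$, such that under $p_0$, and under every local sequence,*
$$\frac{\Lambda_n-\nu_n}{\sqrt{2\nu_n}}\longrightarrow\mathcal N(0,1)\quad\text{in distribution}.$$
*Equivalently, $\sup_x|\mathbb P(\Lambda_n\le x)-\mathbb P(\chi^2_{\nu_n}\le x)|\to0$.*

*Proof.* Let $\mathcal F_n^0$ be the part of $\mathcal F_n$ where $\eta\in\mathcal G_q$. By Proposition 2, $\Lambda_n=L_n(\mathcal F_n)-L_n(\mathcal F^0_n)$ w.h.p. By Proposition 3, Theorem 1 applies to the first term, with $E^\pm=V_{k^\pm}$.

For the second term, parameterize the null model by $\vartheta$, which consists of $\gamma$, the atoms and $q-1$ weights. Near the true value $\vartheta_0$, the map $\vartheta\mapsto p_\vartheta/p_0$ is twice continuously differentiable into $L^2(p_0)$.

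Its differential at $\vartheta_0$ is injective. Indeed, write $\eta_0=\sum_j\pi_j\delta_{z_j}$. A directional derivative of $p_\vartheta$ has Laplace transform
$$e^{|t|^2/2}\sum_je^{t\cdot z_j}\big(\dot\pi_j+\pi_j\,t\cdot\dot z_j+\pi_j\,t^T\dot\gamma t/2\big),$$
and distinct exponentials are linearly independent over the polynomials. Let $\mathcal S_0$ be the range of this differential, that is, the space of null scores.

If $p_\vartheta\in\mathcal F^0_n$ and $\|v(p_\vartheta)\|\le N$, then (3.2) and compactness force $\eta\to\eta_0$ weakly. Hence $\vartheta\to\vartheta_0$ after relabelling. By (3.4) and injectivity, $|\vartheta-\vartheta_0|\le CN/\sqrt n$. Taylor's formula and (3.4) now show that $v(\mathcal F_n^0)$ is covered by $\mathcal S_0$ and fills it. Under (3.1), Proposition 1 and (2.2) give
$$L_n(\mathcal F_n^0)=\|\Pi_{\mathcal S_0}Y\|^2+o_{\mathbb P}(1).\tag{3.5}$$
Thus $\Lambda_n-L_n(\mathcal F_n)=O_{\mathbb P}(1)$ under $p_0$. By contiguity the same holds under local sequences. $\square$

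**Corollary 1.** *Let $c_n(\vartheta)$ be the quantile of order $1-a\in(0,1)$ of $\Lambda_n$ under $p_\vartheta$, and let $\hat\vartheta$ be the m.l.e. in the null model. Under $p_0$, $\mathbb P(\Lambda_n>c_n(\hat\vartheta))\to a$.*

*Proof.* If $\sqrt n(\vartheta_n-\vartheta_0)$ converges, the sequence $(p_{\vartheta_n})$ is local. By Theorem 2 and a subsequence argument, $(c_n(\vartheta)-\nu_n)/\sqrt{2\nu_n}$ tends to the standard normal quantile of order $1-a$, uniformly on each set $\{|\vartheta-\vartheta_0|\le C/\sqrt n\}$. The null model is regular at $\vartheta_0$, so $\hat\vartheta-\vartheta_0=O_{\mathbb P}(n^{-1/2})$ after relabelling. $\square$

### 3.3. Estimation of the structural parameter

Let $(\hat\gamma,\hat\eta)$ maximize $\ell_n$ over the whole model (1.1), up to an error $O_{\mathbb P}(1)$.

**Theorem 3.** *Under $p_0$, w.h.p.,*
$$\frac cb\,I\le\gamma_0-\hat\gamma\le\frac Cb\,I.$$
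*Moreover, $\sup_{\gamma,\eta}\ell_n(p_{\gamma,\eta})-\sup_\eta\ell_n(p_{\gamma_0,\eta})\to\infty$ in probability.*

In particular, a profile likelihood confidence set for $\gamma$ with a fixed threshold has coverage tending to zero.

*Proof.* The upper bound is Proposition 2. Take $\varepsilon$ from Proposition 4. Let $M^\flat$ be the part of $M$ that comes from matrices $S$ with an eigenvalue at most $\varepsilon/b$.

The corresponding matrices $T=bS$ form a compact set that does not depend on $n$. Each of them satisfies $T<T_++\varepsilon I$, where $T_+$ is its positive part. By compactness and (3.3), $M^\flat$ lies in the union of a fixed number of sets $M(S')$ to which Proposition 4 applies.

Under (3.1) we have $\|\mu\|^2=O(b^{d/2})$. So every deterministic subspace $E\subset V$ satisfies
$$\|\Pi_EY\|^2=\dim E+O_{\mathbb P}(b^{d/2}).\tag{3.6}$$
Since $M$ fills $V_{k^-}$, (2.2) gives, w.h.p.,
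$$Q(Y,M^\flat)\le Q(Y,M)-\frac{b^d}{2\log b}.\tag{3.7}$$
Both remaining claims follow from Proposition 1. $\square$

### 3.4. Local power

By Theorem 2, the LRT has trivial power against local sequences. The next result gives the scale at which power appears.

**Theorem 4.** *In (3.1), suppose that $na_n^2/\sqrt{2\nu_n}\to\tau\ge0$. Let $g=p_{\gamma_0,\eta_1}/p_0-1$. Then, in distribution,*
$$\frac{\Lambda_n-\nu_n}{\sqrt{2\nu_n}}\longrightarrow\mathcal N\big(\tau\|g-\Pi_{\mathcal S_0}g\|^2,\,1\big).$$

*Proof.* By the bounds (5.4) and (5.5) below, $g$ is within $n^{-1/16+o(1)}$ of $V_{b/8}$. Hence $\mu$ is within $n^{-1/16+o(1)}$ of some $m\in V_{b/8}$, and $\|m\|\le N$.

Inequality (3.7) holds for both $W$ and $W+\mu$. So, w.h.p., the distance from either vector to $M$ can be computed using only points of $M\setminus M^\flat$ of norm at most $N$. Applying Proposition 5 with $m$ and with $-m$, we get, w.h.p.,
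$$|\operatorname{dist}(W+\mu,M)-\operatorname{dist}(W,M)|\le n^{-1/16+o(1)}.$$
Therefore $Q(Y,M)=Q(W,M)+2\langle W,\mu\rangle+\|\mu\|^2+o_{\mathbb P}(1)$. Together with (3.5), this gives
$$\Lambda_n=Q(W,M)+\|\mu\|^2-\|\Pi_{\mathcal S_0}\mu\|^2+O_{\mathbb P}(b^{d/4}).$$
Since $\mu=\sqrt n\,a_n\Pi_Vg$, Theorem 1 completes the proof. $\square$

## 4. ONE POPULATION AGAINST ANY MIXTURE

In this section $\eta_0=\delta_{z_0}$, the set $\mathcal Z$ is convex, and the observations have density $p_0$. After normalization, $p_0=\varphi$.

### 4.1. Sets of effective scores

Let $S$ be admissible, with $S\ge cI/b$. Choose orthonormal coordinates in which $S=\operatorname{diag}(s_1,\dots,s_d)$, and define
$$\omega(\alpha)=\sum_i\alpha_i\log\frac2{s_i},\qquad E^\pm(S)=\operatorname{span}\{h_\alpha:0<\omega(\alpha)\le\log n\pm\sqrt b\}.$$
These are subspaces of $V$, because $\log(2/s_i)=\log b+O(1)$. Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$.

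**Proposition 6.** *(i) The space $E^+(S)$ covers $M(S)$.*

*(ii) Let $k=\lceil(\log n+\sqrt b)/\log(2/\|S\|)\rceil$. If $(\sqrt{2k}+1)S^{1/2}\mathbb B\subset\mathcal Z$, then $M$ fills $E^-(S)$.*

For $r>0$, let $\kappa_n(r)$ be the solution of
$$\kappa\log(4\kappa/r^2)=\log n.\tag{4.1}$$
Then $\kappa_n(r)\sim b$, locally uniformly in $r$.

**Proposition 7.** *Let $p_{I-S,\eta}\in\mathcal F_n$ with $\|v(S,\eta)\|\le N$. Let $u$ be a unit vector and let $r=\max_{z\in\mathcal Z}u\cdot z$. Then*
$$u^TSu\le\frac{r^2}{(\sqrt{2\kappa_n(r)}-C)^2}.$$

### 4.2. The ellipsoid of maximal volume

Let $\mathcal T$ be the set of matrices $T\ge0$ such that $z_0+T^{1/2}\mathbb B\subset\mathcal Z$. As $\mathcal Z$ is convex, this inclusion means that
$$u^TTu\le\Big(\max_{z\in\mathcal Z}u\cdot(z-z_0)\Big)^2\quad\text{for all }u.$$
So $\mathcal T$ is compact and convex. By strict concavity of $\log\det$, it contains a unique matrix $J$ of maximal determinant. The set $z_0+J^{1/2}\mathbb B$ is the John ellipsoid of $\mathcal Z$ with prescribed center $z_0$.

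**Theorem 5.** *In probability,*
$$\frac{2\log n}{\log\log n}\,(\gamma_0-\hat\gamma)\longrightarrow J.$$
*Moreover,*
$$\nu_n=\frac1{d!}\Big(\frac{\log n}{\log b}\Big)^d\Big(1+\frac{\log\det(\gamma_0^{-1}J/4)+o(1)}{\log b}\Big).$$

*Proof.* For fixed $T>0$, counting the lattice points of a simplex gives
$$\dim E^\pm\Big(\frac T{2b}\Big)=\frac{k_0^d}{d!}\Big(1+\frac{\log\det(T/4)+o(1)}{\log b}\Big).\tag{4.2}$$
The fluctuations in (3.6) are $o_{\mathbb P}(b^d/\log b)$, so they are absorbed by the error in (4.2).

**Step 1.** For fixed $\delta\in(0,1)$, Proposition 6(ii) applies to $S=(1-\delta)J/(2b)$, because $k\sim b$. Using (2.2) and letting $\delta\to0$, we find
$$L_n(\mathcal F_n)\ge\frac{k_0^d}{d!}\Big(1+\frac{\log\det(J/4)+o_{\mathbb P}(1)}{\log b}\Big).\tag{4.3}$$

**Step 2.** By (3.7), we need only consider parameters with $S\ge0$ and $\|v(S,\eta)\|\le N$. For these, Proposition 7 shows that all limit points of $2bS$ belong to $\mathcal T$.

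Let $\mathcal U$ be an open neighborhood of $J$. The compact set $\mathcal T\setminus\mathcal U$ is covered by finitely many open sets $\{T:T<T_i\}$, where $0<T_i\le(R^2+1)I$ and $\det T_i<\det J$. For large $n$, these open sets contain every value of $2bS$ under consideration that is not in $\mathcal U$.

By (3.3), Proposition 6(i) and (4.2), the supremum of the log-likelihood over these parameters is w.h.p. smaller than the global supremum by at least $cb^d/\log b$. Hence $2b(I-\hat\gamma)\in\mathcal U$ w.h.p.

**Step 3.** Take $\mathcal U=\{T:T<J+\delta I\}$. Then (3.3) and Proposition 6(i) bound $L_n(\mathcal F_n)$ by
$$\dim E^+\Big(\frac{J+\delta I}{2b}\Big)+O_{\mathbb P}(b^{d/2}).$$
Letting $\delta\to0$ gives equality in (4.3). Finally, $L_n(\mathcal F_n)-\nu_n=O_{\mathbb P}(b^{d/2})$ by Theorem 1. $\square$

### 4.3. Application to univariate Gaussian distributions

**Theorem 6.** *Let $d=1$, $r=\operatorname{dist}(z_0,\partial\mathcal Z)/\sqrt{\gamma_0}$ and $\kappa=\kappa_n(r)$. Then*
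$$\Lambda_n=\sum_{j=3}^{\lfloor\kappa\rfloor}\Big(\frac1{\sqrt n}\sum_{i=1}^nh_j\Big(\frac{X_i-z_0}{\sqrt{\gamma_0}}\Big)\Big)^2+O_{\mathbb P}\Big(\frac{\sqrt\kappa}{\log\kappa}\Big).$$
*In particular, Theorem 2 holds with $\nu_n=\lfloor\kappa\rfloor-2$.*

*Proof.* Put $s^-=r^2/(\sqrt{2\kappa}+2)^2$ and $s^+=r^2/(\sqrt{2\kappa}-C)^2$, with $C$ as in Proposition 7. By (4.1),
$$\log(2/s^\pm)=\frac{\log n}\kappa+O(b^{-1/2}).$$
Hence $\dim E^+(s^+)$, $\dim E^-(s^-)$, and the integer $k$ attached to $s^-$ in Proposition 6 are all equal to $\kappa+O(\sqrt b/\log b)$.

In particular $\sqrt{2k}+1\le\sqrt{2\kappa}+2$, so $M$ fills $E^-(s^-)$. Proposition 7, (3.3) and Proposition 6(i) show that $E^+(s^+)$ covers $M$.

By Proposition 1 and (2.2), $L_n(\mathcal F_n)$ lies, up to $o_{\mathbb P}(1)$, between two partial sums of $\sum_{j\ge1}\langle\xi,h_j\rangle^2$. Both have $\kappa+O(\sqrt b/\log b)$ terms, and each term has mean one. Since $L_n(\mathcal F_n^0)=O_{\mathbb P}(1)$, the expansion follows. The coupling of $\xi$ with $W$ gives the last claim. $\square$

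**Remark 1.** The sum in Theorem 6 is a smooth test statistic in the sense of Neyman [20], whose order is selected by the likelihood itself. Estimating $r$ from the sample mean and variance changes $\kappa$ by $o_{\mathbb P}(1)$, so chi-square quantiles give a test with the correct asymptotic level. For other values of $(d,q)$ we do not obtain a closed formula for $\nu_n$ with error $o(\sqrt{\nu_n})$, and the threshold is supplied by Corollary 1. Since $b$ grows very slowly, the bootstrap may be preferable in all cases.

## 5. PROOFS

**Proof of Proposition 2.** **Step 1.** Let $\mathbb P_n$ be the empirical measure. For laws with bounded third moment, the expected 1-Wasserstein distance from $\mathbb P_n$ to the sampling law is $O(n^{-1/(d+2)})$ ([5], Th. 1). So, w.h.p., the integrals under $\mathbb P_n$ and under $p_0$ of all 1-Lipschitz functions, and of all monomials of degree two, differ by at most $n^{-c}$. We work on this event.

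Let $p=p_{\gamma,\eta}$ satisfy $\ell_n(p)\ge\ell_n(p_0)$. Then $\mathbb P_n\log p\ge-C$. If $u$ is a unit eigenvector for the smallest eigenvalue $\lambda$ of $\gamma$, then
$$\log p(x)\le-\tfrac12\log\det\gamma-\frac{(|u\cdot x|-R)_+^2}{2\lambda}.$$
Uniformly in $u$, $\mathbb P_n(|u\cdot x|-R)_+\ge c$. Thus $\log\det\gamma+c/\lambda\le C$. Since $\det\gamma\ge\lambda^d$, this implies $\lambda\ge c$, and then $\gamma\le CI$.

The function $\log p(x)+x^T\gamma^{-1}x/2$ is therefore $C$-Lipschitz, so that
$$\int(\sqrt p-\sqrt{p_0})^2\le\int p_0\log\frac{p_0}p\le\mathbb P_n\log\frac p{p_0}-\int p_0\log\frac p{p_0}\le Cn^{-c}.$$

**Step 2.** Let $u$ be any unit vector with $s=u^T(I-\gamma)u\ne0$. Consider the entire function
$$f(t)=\int e^{tu\cdot x-t^2/2}(p-p_0)\,dx=e^{-st^2/2}\int e^{tu\cdot z}d\eta-\int e^{tu\cdot z}d\eta_0.$$
Step 1 and the Cauchy–Schwarz inequality give $|f|\le n^{-c}$ on the unit disc.

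Put $\rho=C_0/|s|$, where the constant $C_0\ge24R$ is large enough to ensure $\rho\ge2$. On the circle $|t|=\rho$ we have $|f|\le e^{C\rho}$. At $t=\rho/2$, the logarithm of the ratio of the two terms of $f$ has absolute value at least $C_0\rho/8-R\rho\ge4$. Hence $|f(\rho/2)|\ge e^{-R\rho/2}/2$.

Hadamard's three circles theorem gives
$$-\frac{R\rho}2-\log2\le-c\,\frac{\log2}{\log\rho}\log n+C\rho.$$
So $\rho\log\rho\ge c\log n$. It follows that $\rho\ge cb$, that is, $|s|\le C/b$. $\square$

**Estimates on polynomials.** For $|\alpha|\le K$,
$$C^{-b}b^{|\alpha|}\le\alpha!\le C^bb^{|\alpha|}.\tag{5.1}$$
For a polynomial $P$ of degree at most $K$, let $|P|_1$ be the sum of the absolute values of its coefficients. On a fixed ball, $|P|\le C^b|P|_1$.

For the norm $|\cdot|_1$, each partial derivative is an operator of norm at most $K$. Consequently translations by bounded vectors have norm at most $C^b$. So do the operators $\exp(\pm\nabla^TS\nabla/2)$ when $\|S\|=O(1/b)$. Since $H^S_\alpha=\exp(-\nabla^TS\nabla/2)z^\alpha$,
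$$C^{-b}|P|_1\le\sum|c_\alpha|\le C^b|P|_1\qquad\text{if }P=\sum c_\alpha H_\alpha^S.\tag{5.2}$$

For admissible $S$, put $\lambda(P)=\int P\,d(\eta-\eta_0*\zeta_S)$. By (3.2), $\lambda(H^S_\alpha)=\sqrt{\alpha!}\,\theta_\alpha$ for $|\alpha|\le K$. If $\|v(S,\eta)\|\le N$, then (5.4) below gives $|\theta_\alpha|\le C^b/\sqrt n$ for these $\alpha$. In that case, (5.1) and (5.2) yield
$$|\lambda(P)|\le n^{-1/8+o(1)}|P|_1\qquad(\deg P\le3b/4).\tag{5.3}$$

The spaces $V_k$ and the map $v$ do not depend on the choice of orthonormal coordinates. We may therefore diagonalize any given $S$.

**Proof of Propositions 3 and 5.** **Step 1: norms.** Gaussian hypercontractivity ([10], Th. 5.10) states that $\|P\|_{L^r(\varphi)}\le(r-1)^{K/2}\|P\|_{L^2(\varphi)}$ for $r\ge2$ and $\deg P\le K$. By the Cauchy–Schwarz inequality,
$$\|P\|_{L^2(\varphi)}^2\le\|P\varphi/p_0\|\ \|P\|_{L^4(\varphi)}\ \|p_0/\varphi\|^{1/2}_{L^2(\varphi)}.$$
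Together with $\varphi\le Cp_0$, these give
$$C^{-b}\|P\|_{L^2(\varphi)}\le\|P\varphi/p_0\|\le C\|P\|_{L^2(\varphi)},\tag{5.4}$$
as well as the $L^8$ bound of Assumption 1. The upper bound in (5.4) holds for all $P\in L^2(\varphi)$.

If $g\in L^2_0$ is orthogonal to every $V_k$, then $g\in L^2(\varphi)$ and $\int gh_\alpha\varphi=0$ for all $\alpha\ne0$. So $g$ is constant, hence zero. This proves that $\Pi_Vg\to g$ for all $g\in L_0^2$.

**Step 2: tails.** Let $j=|\alpha|\ge1$, $\|S\|\le(A+1)/b$, and let $\eta$ be carried by the ball of radius $R'$. Cauchy's estimate for (3.2), on the polydisc of radius $\sqrt{jb}$, gives
$$|\theta_\alpha|\le C^{j+b}b^{-j/2}.\tag{5.5}$$

Take $\mathcal X_n=\{|x|\le2\sqrt{\log n}\}$, whose complement has probability at most $n^{-2+o(1)}$. Cauchy's estimate for $e^{t\cdot x-t^Tt/2}$, with radius $\sqrt{j/\log\log n}$, gives
$$\sup_{\mathcal X_n}|h_\alpha|\le C^{j+b}(\log\log n)^{j/2}.$$
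For $j\le K$ this is $n^{o(1)}$, which completes Assumption 1.

In the expansion $p/p_0-1=(\varphi/p_0)\sum_\alpha\theta_\alpha h_\alpha$, the terms of degree above $K$ contribute at most $n^{-3/2+o(1)}$, both uniformly on $\mathcal X_n$ and in $L^2(p_0)$. This proves Assumption 2 and (3.4).

Also, $\sqrt n\sum_{|\alpha|>k^+}|\theta_\alpha|\le C^be^{-Bb/2}$. For large $B$, this proves the covering statements.

**Step 3: reweighting.** Let $p_{I-S,\eta}\in\mathcal F_n$ and $k\le K$, and suppose that
$$|P|_1\le C^b\|P\|_{L^2(\eta)}\qquad(\deg P\le k).\tag{5.6}$$
Let $j\le k$, and let $m=\sqrt n(\varphi/p_0)\sum m_\alpha h_\alpha\in V_j$ have norm at most $N$. Here $m_\alpha=0$ if $\alpha=0$ or $|\alpha|>j$.

On polynomials of degree at most $k$, consider the linear form $H^S_\alpha\mapsto\sqrt{\alpha!}\,m_\alpha$. By (5.1), (5.2), (5.4) and (5.6), its norm for $L^2(\eta)$ is at most $C^bb^{j/2}/\sqrt n$. It is thus of the form $P\mapsto\int Pf\,d\eta$, where $f$ is a polynomial of degree at most $k$. A second use of (5.6) gives
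$$\sup_{\mathcal Z}|f|\le C^bb^{(j-k_0)/2}.\tag{5.7}$$

If this bound is at most one, then $\eta'=(1+f)\eta$ belongs to $\mathcal G$. Passing from $\eta$ to $\eta'$ adds exactly $m_\alpha$ to $\theta_\alpha$ for $|\alpha|\le k$. For $k<|\alpha|\le K$, it changes $\theta_\alpha$ by at most $C^b\sup_{\mathcal Z}|f|/\sqrt{\alpha!}$. Hence
$$\|v(S,\eta')-v(S,\eta)-m\|\le C^bb^{(j-k)/2}.\tag{5.8}$$

**Step 4: checking (5.6).** Let $S=\operatorname{diag}(s_i)\ge\varepsilon I/b$ be admissible, and let $P=\sum c_\alpha H^S_\alpha$ have degree at most $K$. We have $\alpha!\,s^\alpha\ge e^{-db/\varepsilon}$, and $0$ is an atom of $\eta_0$. Therefore
$$\int P^2\,d(\eta_0*\zeta_S)\ge c\sum c_\alpha^2\,\alpha!\,s^\alpha\ge C^{-b}|P|_1^2.\tag{5.9}$$

To finish Proposition 3, take $S=\varepsilon I/b$, with $\varepsilon$ so small that $\eta=\eta_0*\zeta_S$ belongs to $\mathcal G$. Then $v(S,\eta)=0$, and (5.6) holds with $k=K$. For $j=k^-$ and large $B$, the bound (5.7) is at most one, and the bound (5.8) is $n^{-1+o(1)}$. So $M$ fills $V_{k^-}$.

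Under the hypotheses of Proposition 5, (5.9) and (5.3), applied to $P^2$, give (5.6) with $k=b/4$. Step 3 with $j=b/8$ gives the result. $\square$

**Proof of Proposition 4.** Diagonalize $S$ so that $s_1\le2\varepsilon/b$. In this proof the constants $c,C$ do not depend on $\varepsilon$. Let $x_1,\dots,x_q$ be the first coordinates of the atoms of $\eta_0$, and let $z_1$ denote the first coordinate of $z$. Put
$$l=\lfloor b/(8q)\rfloor,\qquad w(z)=\prod_{i=1}^q(z_1-x_i)^{2l}.$$
On the support of $\eta_0*\zeta_S$, the coordinate $z_1$ is within $C\sqrt\varepsilon$ of some $x_i$. So $0\le w\le C^b\varepsilon^l$ there.

Let $v(S,\eta)\in M(S)$ have norm at most $N$. Since $\deg w\le b/4$ and $\varepsilon^l=n^{-o(1)}$, (5.3) gives $\int w\,d\eta\le C^b\varepsilon^l$.

Suppose that $|\alpha|\le K$ and $|\alpha|-\alpha_1\le b/2$. Division in the variable $z_1$ gives $H^S_\alpha=wP_1+P_2$, with $\deg P_2\le3b/4$. We have $|P_1|_1+|P_2|_1\le C^b$. Indeed, the coefficients of the quotient of $z_1^j$ by $w$ are complete homogeneous symmetric polynomials in the roots of $w$, and so are bounded by $(2R)^j$.

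It follows that $|\lambda(H_\alpha^S)|\le C^b\varepsilon^l$. By (5.1),
$$\sqrt n\,|\theta_\alpha|\le C^b\varepsilon^l\,b^{(k_0-|\alpha|)/2}.$$
Given $B_1$, we can choose $\varepsilon$ so that this is at most $e^{-b}$ whenever, in addition, $k_0-B_1b/\log b\le|\alpha|\le k_0$. There are at least $cB_1b^d/\log b$ such indices.

Removing them from the basis of $V_{k^+}$ leaves a space that still covers $M(S)$. Since $\dim V_{k^+}-\dim V_{k^-}\le Cb^d/\log b$, a large $B_1$ gives the result. $\square$

**A lemma for Section 4.** We use the notation of Section 4.1, and set $y=S^{-1/2}z$. Let $G$ be a standard Gaussian vector of $\mathbb R^d$. A quantity is called *negligible* if it is $O(b^{-a})$ for every $a$.

For $\alpha\ne0$ we have $\theta_\alpha=s^{\alpha/2}\int h_\alpha(y)\,d\eta$. We introduce a second family of coefficients,
$$\psi_\alpha=e^{-\omega(\alpha)/2}\Big(\int h_\alpha(\sqrt2y)\,d\eta-\mathbb Eh_\alpha(\sqrt2G)\Big).$$
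The generating function of the $H_\alpha^{S/2}$ shows that
$$\sum_\alpha\frac{\psi_\alpha t^\alpha}{\sqrt{\alpha!}}=e^{t^TSt/4}\sum_\alpha\frac{\theta_\alpha t^\alpha}{\sqrt{\alpha!}}.$$
On the indices $|\alpha|\le K$ this reads $\psi=e^U\theta$, where $U$ represents multiplication by $t^TSt/4$.

The operator $U$ raises the degree by two, and raises $\omega$ by at most $3\log b$. Its Euclidean norm is at most $K\operatorname{tr}(S)/4\le C$. Truncating the exponential series after $\lceil b^{1/4}\rceil$ terms gives the following property.

**(P)** *If $x$ is supported by $\{\omega\le a\}$ and $|x|\le b^C$, then the part of $e^{\pm U}x$ outside $\{\omega\le a+\sqrt b/2\}$ is negligible.*

**Lemma 1.** *Let $\eta$ be carried by the ball of radius $R'$. Suppose that $|\theta_\alpha|\le b^C/\sqrt n$ whenever $\omega(\alpha)\le\log n$. Then, for $\omega(\beta+\beta')\le\log n$,*
$$\Big|\int h_\beta(y)h_{\beta'}(y)\,d\eta-1_{\beta=\beta'}\Big|\le b^Cn^{-1/2}e^{\omega(\beta+\beta')/2}.\tag{5.10}$$
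*Also, for $\omega(\alpha)\ge\log n$ and $|\alpha|\le K$,*
$$\sqrt n\,|\psi_\alpha|\le b^Ce^{-(\omega(\alpha)-\log n)/4}.\tag{5.11}$$

*Proof.* **Step 1.** The product formula for Hermite polynomials is
$$h_ih_j=\sum_{m=0}^{\min(i,j)}\Big[\binom im\binom jm\binom{i+j-2m}{i-m}\Big]^{1/2}h_{i+j-2m}.$$
For $i,j\le K$, the $m$-th coefficient is at most $2^{(i+j)/2-m}K^m/m!$. Apply this in each coordinate. The constant term of $h_\beta h_{\beta'}$ is $1_{\beta=\beta'}$, and the other terms contribute at most
$$\frac{b^C}{\sqrt n}\prod_{i=1}^d\sum_{m\ge0}\Big(\frac2{s_i}\Big)^{(\beta_i+\beta'_i)/2-m}\frac{K^m}{m!}=\frac{b^C}{\sqrt n}\,e^{\omega(\beta+\beta')/2}\,e^{K\operatorname{tr}(S)/2}.$$
This proves (5.10).

**Step 2.** Put $F_\beta=\max_{\beta'\le\beta}h_{\beta'}^2$, the order being coordinatewise. If $\omega(\beta)\le\frac12\log n$, then (5.10) gives $\int F_\beta(y)\,d\eta\le b^C$.

If $\omega(\beta)>\frac12\log n$, some coordinate $\beta_i$ is at least $b/(3d)$. On the support of $\eta$ we have $|y|\le C\sqrt b$. The recurrence
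$$\sqrt{j+1}\,h_{j+1}(x)=xh_j(x)-\sqrt j\,h_{j-1}(x)\tag{5.12}$$
then shows that $F_\beta(y)\le CF_{\beta'}(y)$, where $\beta'$ is obtained by lowering $\beta_i$ by one. This lowers $\omega$ by at least $\frac12\log b$. By iteration,
$$\int F_\beta(y)\,d\eta\le b^C\exp\Big(\frac{C(\omega(\beta)-\frac12\log n)_+}{\log b}\Big).\tag{5.13}$$

**Step 3.** Mehler's formula and the generating function of the even Hermite polynomials [23] give, for $|t|<1$,
$$\sqrt{1-t}\,\sum_{i\ge0}h_i(x)^2t^i=\frac{e^{tx^2/(1+t)}}{\sqrt{1+t}}=\sum_{l\ge0}\frac{\sqrt{(2l)!}}{2^ll!}\,h_{2l}(\sqrt2x)\,t^l.$$
The absolute values of the Taylor coefficients of $\sqrt{1-t}$ sum to $2$, and $\sqrt{(2l)!}/(2^ll!)\ge(2l+1)^{-1/2}$. Compare the coefficients of $t^l$. For odd degrees, first differentiate in $x$, using $h_j'=\sqrt j\,h_{j-1}$. We obtain
$$|h_j(\sqrt2x)|\le2\sqrt{j+2}\,\max_{i\le\lceil j/2\rceil}h_i(x)^2.$$

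Thus $|h_\alpha(\sqrt2y)|\le b^CF_\beta(y)$ with $\beta_i=\lceil\alpha_i/2\rceil$. Moreover $\omega(\beta)\le\omega(\alpha)/2+C\log b$ and $\mathbb EF_\beta(G)\le b^C$. Writing $a=\omega(\alpha)-\log n\ge0$, we deduce from (5.13) that
$$\sqrt n\,|\psi_\alpha|\le b^C\exp(-a/2+Ca/\log b).$$
This implies (5.11). $\square$

**Proof of Proposition 6.** (i) Let $v(S,\eta)\in M(S)$ have norm at most $N$. Then $\sqrt n|\psi|\le CN$. By (5.11), $\sqrt n\psi$ is negligible outside $\{\omega\le\log n+\sqrt b/2\}$. Since $\theta=e^{-U}\psi$, property (P) gives the claim.

(ii) **Step 1.** We first prove a restricted range inequality, of the type studied in [18]. Let $\Omega=(\sqrt{2k}+1)\mathbb B$. Then
$$\int_{\Omega^c}|P|\varphi\le\frac14\int|P|\varphi\qquad(\deg P\le k).\tag{5.14}$$

The Hermite functions $\chi_\alpha(y)=\pi^{-d/4}h_\alpha(\sqrt2y)e^{-|y|^2/2}$ are orthonormal in $L^2(\mathbb R^d)$. They are bounded by $\pi^{-d/4}$ (see [9]), and satisfy
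$$(-\nabla^2+|y|^2)\chi_\alpha=(2|\alpha|+d)\chi_\alpha.$$
We can write $P\varphi=\sum_{|\alpha|\le k}c_\alpha\chi_\alpha$, with $|c_\alpha|\le\int|P|\varphi$. So it suffices to show that $\int_{\Omega^c}|\chi_\alpha|$ is negligible for $|\alpha|\le k$.

We use Agmon's method [1]. Let $w(y)=k^{1/4}(|y|-\sqrt{2k}-\frac12)_+$. Multiplying the equation by $e^{2w}\chi_\alpha$ and integrating by parts gives
$$\int\big(|y|^2-2|\alpha|-d-|\nabla w|^2\big)e^{2w}\chi_\alpha^2=-\int|\nabla(e^w\chi_\alpha)|^2\le0.$$
The bracket is at least $1$ where $w>0$, and at least $-2k-d$ elsewhere. Hence $\int_{w>0}e^{2w}\chi_\alpha^2\le2k+d$. The Cauchy–Schwarz inequality gives $\int_{\Omega^c}|\chi_\alpha|\le k^Ce^{-k^{1/4}/2}$. Since $k\sim b$, (5.14) follows.

**Step 2.** Let $\sqrt n\sum\theta^*_\alpha h_\alpha\in E^-(S)$ have norm at most $N$. Let $\psi^*$ be the restriction of $e^U\theta^*$ to $\{\omega\le\log n-\sqrt b/2\}$. By (P), $\sqrt n(\psi^*-e^U\theta^*)$ is negligible. Define
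$$f(y)=2^{d/2}e^{-|y|^2/2}\sum_\alpha\psi^*_\alpha\,e^{\omega(\alpha)/2}h_\alpha(\sqrt2y).$$
The bound on the Hermite functions gives $\sup|f|\le b^Ce^{-\sqrt b/4}\le\frac12$. Their orthogonality gives
$$\int f\varphi=0,\qquad\int h_\alpha(\sqrt2y)f(y)\varphi(y)\,dy=e^{\omega(\alpha)/2}\psi^*_\alpha.$$

If $\deg P\le k$ and $P\ge0$ on $\Omega$, then by (5.14),
$$\int P(1+f)\varphi\ge\frac12\int_\Omega|P|\varphi-\frac32\int_{\Omega^c}|P|\varphi\ge0.$$
The moment vectors, up to order $k$, of the probability measures on $\Omega$ form a compact convex set. By the separation theorem, this set contains the moment vector of $(1+f)\varphi$. Take a measure on $\Omega$ with these moments, and let $\eta$ be its image under $S^{1/2}$.

Then $\eta\in\mathcal G$, and $\psi_\alpha=\psi_\alpha^*$ for $|\alpha|\le k$. The inclusion assumed in (ii) also gives $\|S\|\le R^2/b$, so $v(S,\eta)\in M$.

**Step 3.** Since $U$ raises degrees, the $\theta_\alpha$ with $|\alpha|\le k$ coincide with the coordinates of $e^{-U}\psi^*$. They are thus at most $CN/\sqrt n$. Every index with $|\alpha|>k$ has $\omega(\alpha)>\log n+\sqrt b$.

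Hence Lemma 1 applies, and it shows that $\sqrt n\psi_\alpha$ is negligible for $k<|\alpha|\le K$. Therefore $\sqrt n(\psi-e^U\theta^*)$ is negligible, and so is $\sqrt n(\theta-\theta^*)$. $\square$

**Proof of Proposition 7.** Put $s=u^TSu$ and $\kappa=\kappa_n(r)$, and note that $c\le r\le R$. We may assume that $s>r^2/(2\kappa)$. Then $s$ is of order $1/b$, and $\log(2/s)<(\log n)/\kappa$.

Let $y=u\cdot z/\sqrt s$. For $1\le j\le K$, the function $h_j(u\cdot x)$ is a unit vector of $V$. Therefore
$$\Big|s^{j/2}\int h_j(y)\,d\eta\Big|=\Big|\int h_j(u\cdot x)\,p_{I-S,\eta}(x)\,dx\Big|\le\frac N{\sqrt n}.$$
So (5.10) applies, in dimension one, to the image of $\eta$ under $z\mapsto u\cdot z$. With $l=\lfloor\kappa/2-\sqrt b\rfloor$, it shows that $\int h_i(y)h_j(y)\,d\eta-1_{i=j}$ is negligible for $i,j\le l+1$.

Take $m=\lfloor\sqrt l\rfloor$ and $P=m^{-1/2}\sum_{i=l-m+1}^lh_i$. Up to negligible errors, $\int P(y)^2d\eta=1$ and, by (5.12),
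$$\int yP(y)^2\,d\eta=\frac2m\sum_{i=l-m+2}^l\sqrt i\ \ge\ \sqrt{2\kappa}-C.$$
On the support of $\eta$ we have $y\le r/\sqrt s$. Hence $r/\sqrt s\ge\sqrt{2\kappa}-C$. $\square$
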